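# A Sharp Critical Depth for the Relaxed Objective of ADMM-based Neural Network Training

Claude

*Autonomous unpublished manuscript*

## Abstract

ADMM-based optimizers such as AA-DLADMM minimize a relaxed training objective, in which each activation may be violated by a tolerance $\epsilon$ and each linear map is enforced by a penalty $\rho$. This paper asks which network the relaxation actually trains. For ReLU networks of width $n$ with cross-entropy loss and small weight decay $\lambda$, the answer changes abruptly at the depth

$$L_*=2e\log\frac1{\epsilon\sqrt n+\sqrt{\lambda/\rho}}+2(e-1)\log\log\frac1\lambda .$$

Up to an additive constant depending only on the data, every global minimizer of smaller depth classifies the training set correctly. At any larger depth $L$, every global minimizer still reports a loss of $O(\lambda)$, but its network has Lipschitz constant at most $\exp(-2^{L/2})$. We determine the layer norms of these minimizers and show that the doubly exponential decay is attained. We also show that a correct local minimizer survives far beyond $L_*$. For two classes and large $\epsilon\sqrt n$, every local minimizer collapses, at every depth.

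## 1. Introduction

The Alternating Direction Method of Multipliers (ADMM) and related block methods train a neural network by treating the output of every layer as a variable [4, 5, 6]. To keep the subproblems simple, the equations linking these variables are relaxed. The AA-DLADMM algorithm of Ebrahimi, Batista, and Deghat [1], following Wang et al. [2, 3], replaces $a_l=h(z_l)$ by $|a_l-h(z_l)|\le\epsilon$ and replaces $z_l=W_la_{l-1}+b_l$ by a quadratic penalty. After training, the auxiliary variables are discarded and the weights are used as an ordinary network.

The relaxation is justified by letting $\epsilon\to0$ and $\rho\to\infty$ for a fixed architecture. This leaves two questions open. (*i*) For given $\epsilon$ and $\rho$, how deep can the network be before the minimizers stop solving the original problem? (*ii*) What do they compute beyond that depth?

The difficulty is that every sample has its own slack variables, which can record its label. The slack is small, but the upper layers can amplify it. Under weight decay, carrying the input through $L$ layers has a cost proportional to $L$, whereas amplifying the slack has a cost that does not grow with $L$. We show that this competition determines the global minimizers. Our contributions are as follows:

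- We locate the critical depth up to an additive constant. The tolerance must decrease like $e^{-L/(2e)}/\sqrt n$ and the penalty must grow like $\lambda e^{L/e}$, up to explicit powers of $\log(1/\lambda)$.
- We describe the minimizers beyond this depth. The top layers have norm about $\sqrt e$, and the layers below them vanish doubly exponentially. For a pure quadratic penalty, the network is exactly constant.
- We prove that a correct local minimizer persists up to a depth that is polynomial in the inverse size of the slack.
- For two classes and a large tolerance, we prove that all local minimizers collapse, with explicit constants independent of the depth and the sample size.

Section 2 reviews related work, and Section 3 formulates the problem. Section 4 states the results, Section 5 discusses their meaning for the hyperparameters, and Section 6 concludes. The proofs are in the appendices.

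## 2. Related Work

**Relaxed training objectives:** Carreira-Perpiñán and Wang [4] introduced quadratic penalties for auxiliary coordinates and justified them by sending the penalty to infinity. Wang et al. [2, 3] added the tolerance, and Ebrahimi et al. [1] applied Anderson acceleration to the resulting problem. These works study the convergence of algorithms. They do not determine how the parameters must depend on the depth.

**Consistency of relaxations:** The closest work is that of Liu, Gu, and Ng [7]. They point out that a small penalized loss need not imply a small network loss, and they restore such an implication with adaptive penalty weights. Their setting has no weight decay, and they give no threshold for the failure of minimizers. Inequality (4) below follows their telescoping argument. Innocenti et al. [8] eliminate the auxiliary variables exactly for linear predictive coding networks, which exhibits the amplification of residuals by later layers. Lage et al. [9] note that an unpenalized epigraph relaxation can degenerate. To our knowledge, neither a critical depth nor the structure of the minimizers beyond it has been identified before.

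**Weight decay in deep networks:** Timor et al. [10] and Jacot [11] showed that very deep regularized networks favor rank-one solutions. In particular, a finite dataset can be fitted with squared norm $L+O(1)$ [11], and our first construction in Appendix C adapts this idea. Identity (8) is a relaxed form of the usual balancedness of homogeneous networks [12]. Weight decay alone can also drive a network to zero [13]. The collapse studied here is different: under Assumption 1, the unrelaxed problem fits the data with the same weight decay.

## 3. The Relaxed Training Problem

Table 1 lists the notation. Norms are Euclidean for vectors and Frobenius for matrices, and logarithms are natural.

**Table 1.** Notation.

| Notation | Description |
|---|---|
| $L,\ n$ | Number of layers, and width of each hidden layer |
| $N,\ K$ | Numbers of samples and classes |
| $z_l,\ a_l$ | Pre-activations and activations, with columns $z_{l,i},\ a_{l,i}$ |
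| $u_l,\ \zeta_l$ | Slack in the activation and in the linear map |
| $t_l,\ P_l$ | $t_l=\lVert W_l\rVert$, $P_l=t_l\cdots t_L$, and $P_{L+1}=1$ |
| $r_l$ | Radius of the smallest ball containing all $a_{l,i}$; $r=r_0$ |
| $f$ | The feed-forward network with parameters $(W,b)$ |

### 3.1 Problem formulation

The inputs are the columns $x_1,\dots,x_N$ of $a_0$. The labels are $y_i\in\{1,\dots,K\}$, where $K\ge2$ and every class occurs. The activation is $h(z)=\max(z,0)$, and $R$ is the softmax cross-entropy averaged over the samples. We study Problem 3 of [1] with $\ell_2$ regularization, $\lambda>0$, and keep the numbering used there.

**Problem 3.**
$$
\begin{aligned}
&\min_{W,b,z,a}\ \mathcal F=R(z_L)+\frac\lambda2\sum_{l=1}^L\|W_l\|^2+\frac\rho2\sum_{l=1}^L\|\zeta_l\|^2,\qquad \zeta_l=z_l-W_la_{l-1}-b_l\mathbf 1^\top,\\
&\text{s.t. every entry of } u_l=a_l-h(z_l)\text{ lies in }[-\epsilon,\epsilon]\quad(l<L).
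\end{aligned}\tag{1}
$$

We allow $\rho=\infty$, meaning that $\zeta_l=0$ and all terms containing $\zeta_l$ are omitted. This is **Problem 2**. If also $\epsilon=0$, we obtain the unrelaxed **Problem 1**. The variables $(W,b,\zeta,u)$ determine $(z,a)$, so we may use them as coordinates.

Define
$$
\kappa=\epsilon\sqrt n+\sqrt{\lambda/\rho},\qquad Z^2=\frac\rho\lambda\sum_l\|\zeta_l\|^2,\qquad S=Z^2+\sum_lt_l^2 .\tag{2}
$$
Thus $\mathcal F=R+\lambda S/2$, and $\kappa$ is the size of the slack available at cost $O(\lambda)$. Let
$$M=\min_i\min_{k\ne y_i}\big((z_{L,i})_{y_i}-(z_{L,i})_k\big)$$
be the margin reported by the relaxation. Let $M_f$ be the same quantity with $f(x_i)$ in place of $z_{L,i}$, and let $g=\max_i\|z_{L,i}-f(x_i)\|$.

Every feasible point satisfies
$$\operatorname{Lip}(f)\le P_1,\qquad 2\log P_1\le\sum_lt_l^2-L,\qquad 2\log P_3\le S-L+2,\tag{3}$$
$$g\le\kappa(1+Z)\sum_{l=2}^{L+1}P_l,\tag{4}$$
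$$M-\sqrt2\,g\le M_f\le\sqrt2\,rP_1,\tag{5}$$
$$R\le Ke^{-M},\qquad\text{and}\qquad e^{-M}\le2NR\ \text{ if }NR\le1.\tag{6}$$

Here (3) uses $2\log t\le t^2-1$. For (4), the slack of a sample in layer $l$ has total norm at most $\kappa(1+Z)$, and the later layers amplify it by at most $P_{l+1}$. The upper bound in (5) follows by comparing two samples with different labels. Finally, (6) follows from $\frac1N\log(1+e^{-M})\le R\le\log(1+Ke^{-M})$.

### 3.2 Stationary points

Write $\delta_i=\nabla_{z_{L,i}}R$ and $\mu=\sum_i\|\delta_i\|$. A feasible point is *stationary* if there are matrices $\Delta_l$ and $\Gamma_l$, with $\Delta_L=[\delta_1,\dots,\delta_N]$, such that
$$
\begin{aligned}
&\lambda W_l=-\Delta_la_{l-1}^\top,\quad \Delta_l\mathbf 1=0,\quad \rho\zeta_l=-\Delta_l&&(l\le L),\\
&\Gamma_l=W_{l+1}^\top\Delta_{l+1},\quad \Delta_l=\theta_l\circ\Gamma_l,\quad \Gamma_l\circ u_l=-\epsilon|\Gamma_l|&&(l<L).
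\end{aligned}\tag{7}
$$
Here $\circ$ and $|\cdot|$ act entrywise, and $\theta_l\in\partial h(z_l)$ entrywise. The equation for $\zeta_l$ is dropped when $\rho=\infty$.

**Lemma 1.** *The objective attains its minimum, and it still does so if $W$ is restricted to a nonempty closed set. Every local minimizer of Problem 3 is stationary.*

**Lemma 2.** *At a stationary point, each neuron $j$ of a hidden layer $l$ satisfies*
$$\lambda\|\mathrm{col}_jW_{l+1}\|^2=\lambda\|\mathrm{row}_jW_l\|^2+\rho\|\mathrm{row}_j\zeta_l\|^2+\epsilon\sum_i|(\Gamma_l)_{ji}|.\tag{8}$$
*In particular, $t_1\le\dots\le t_L$. Moreover,*
$$\lambda t_l\le\mu P_{l+1}r_{l-1}\quad(l\le L),\qquad r_l\le t_lr_{l-1}+\epsilon\sqrt n+\mu P_{l+1}/\rho\quad(l<L),\tag{9}$$
$$\lambda t_L^2+\rho\|\zeta_L\|^2=-\langle\Delta_L,z_L\rangle .\tag{10}$$
*If $M\ge0$, the right side of (10) is at least $\mu M/\sqrt2$.*

Lemma 2 shows that slack shifts weight toward the output. Both lemmas are proved in Appendix A.

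## 4. Critical Depth Analysis

Below, $c$, $C$, $C_0$, and $L_0$ are positive constants that depend only on the data. They do not depend on $L,n,\lambda,\epsilon$, or $\rho$. The values of $c$ and $C$ may change between occurrences, and $L_0$ is sufficiently large.

**Assumption 1.** The inputs are distinct, $n\ge N$, $\kappa\le1$, $L\ge L_0$, and
$$\exp(-e^{\sqrt L})\le\lambda\le\frac1{6NL}.$$

The upper bound on $\lambda$ prevents weight decay from destroying the network by itself. Set
$$\Lambda=\log\frac1\lambda,\quad D=\log\frac\Lambda\kappa,\quad A=L+2\log\Lambda,\quad B=2eD,\quad L_*=B-2\log\Lambda,$$
with $B=\infty$ if $\kappa=0$. Note that $A-B=L-L_*$. We will see that $A$ is the cost of computing the labels from the input, and $B$ is the cost of reading them from the slack.

The function
$$\chi(t)=\frac{t^2}{2e}-\log\max(1,t)$$
is nonnegative on $[0,\infty)$ and vanishes exactly at $0$ and $\sqrt e$. Put $E=Z^2/(2e)+\sum_l\chi(t_l)$.

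**Lemma 3 (Amplification of the slack).** *Every feasible point with $t_1\le\dots\le t_L$ satisfies*
$$g\le C\kappa\exp\Big(\frac S{2e}-\frac E2\Big).$$

Lemma 3 limits the amplification available for a budget $S$, regardless of the depth. It also shows that approaching this limit forces the layer norms toward $0$ or $\sqrt e$. The proof is in Appendix B.

**Lemma 4 (Optimal value).** *Under Assumption 1, every global minimizer satisfies*
$$|S-\min(A,B)|\le C,\qquad R\le C\lambda,\qquad M\ge\Lambda-C\ge\Lambda/2 .$$

By Lemma 4, the relaxation always reports a nearly perfect fit. The case $\kappa=0$ shows that the minimizers of Problem 1 do fit the data. The proof is in Appendix C. Our main result decides when the reported fit belongs to the network.

**Theorem 1 (Critical depth).** *There is $C_0$ such that, under Assumption 1 with $\kappa>0$, every global minimizer of Problem 3 has the following properties.*

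*(a) If $L\le L_*-C_0$, then $M_f\ge\Lambda/2$. In particular, $f$ classifies every sample correctly and has cross-entropy at most $K\sqrt\lambda$.*

*(b) If $L\ge L_*+C_0$, then $\operatorname{Lip}(f)\le\exp(-2^{L/2})$. If also $\epsilon=0$, then $f$ is constant.*

The loss of a sample is $\sqrt2$-Lipschitz in its output. Hence, in case (b), the cross-entropy of $f$ improves on the best constant prediction by at most $\sqrt2\,r\exp(-2^{L/2})$.

**Theorem 2 (Layer profile).** *In case (b) of Theorem 1, let $k$ be the number of layers with $t_l\ge1$.*

*(i) We have $|k-2D|\le C\sqrt D$ and $\sum_{l>L-k}(t_l^2-e)^2\le C$.*

*(ii) For $l\le L-k-C$, we have $t_l\le\exp(-2^{L-k-l-C})$. If $\epsilon=0$, then $W_l=0$ for these $l$.*

*(iii) If $\rho=\infty$, then $t_l\ge\exp(-2^{L-k-l+C})$ for $2\le l\le L-k$.*

Thus, in Problem 2, the layer norm is essentially squared at each step toward the input. Theorems 1 and 2 are proved in Appendix D. The remaining results concern local minimizers.

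**Theorem 3 (Persistence of a correct local minimizer).** *There is $c>0$ such that, if Assumption 1 holds and $\kappa\Lambda L^2\le c$, then Problem 3 has a local minimizer with $M_f\ge\Lambda/2$.*

Correct and collapsed minimizers therefore coexist for $L_*+C_0\le L\le\sqrt{c/(\kappa\Lambda)}$, and only collapsed ones are global. The proof is in Appendix E. For a large tolerance, no local minimizer escapes the collapse. The next theorem does not use Assumption 1.

**Theorem 4 (Collapse of all local minimizers).** *Let $K=2$, $L\ge2$, and $\sigma=\epsilon\sqrt n$. Suppose that*
$$\sigma\ge\max\big(r,\sqrt{2\lambda},\sqrt{\lambda/\rho}\big),\qquad \eta:=\frac{\log(2\sigma^2/\lambda)}{\sqrt2\,\sigma}\le\frac14 .$$
*Then every local minimizer satisfies*
$$t_l\le(2\eta)^{2^{L-l}}\quad(1\le l\le L),\qquad \operatorname{Lip}(f)\le(2\eta)^{2^L-1}.$$
*The same bounds hold at every stationary point at which $W_L$ has no zero column.*

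For any fixed $\epsilon>0$, these hypotheses hold once the network is wide enough. The proof is in Appendix F.

## 5. Implications for the Hyperparameters

**Choice of $\epsilon$ and $\rho$:** Solving $L=L_*$ for $\kappa$ gives
$$\kappa_*=\Lambda^{1-1/e}\,e^{-L/(2e)} .$$
Under Assumption 1, and up to data-dependent constant factors, global minimizers retain their margin exactly when $\epsilon\lesssim\kappa_*/\sqrt n$ and $\rho\gtrsim\lambda/\kappa_*^2$. Tightening only one of the two relaxations does not suffice.

**Tolerance schedules:** In [1], $n=100$ and $\epsilon$ is halved from $100$ down to $10^{-3}$. For illustration, take $K=2$, $L\ge3$, $r\le1000$, and $\lambda=\rho=10^{-4}$. At the initial tolerance, Theorem 4 gives $\operatorname{Lip}(f)<10^{-10}$ at every local minimizer. At the final tolerance, even with $\rho=\infty$, the leading term $2e\log(1/\kappa)$ of $L_*$ is about $25$. We have not estimated $C_0$ or $L_0$, so Theorem 1 makes no prediction about the shallow experiments of [1].

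**Monitoring the objective:** By (3) and (5), every feasible point with $M_f\ge1$ has $\mathcal F\ge\frac\lambda2\big(L-2\log(\sqrt2r)\big)$. Well beyond the critical depth, the optimal value is smaller than this. An optimizer that approaches the optimal value must then lose this margin, so progress should be measured on $f$ itself.

## 6. Conclusion

The relaxed objective behind AA-DLADMM has a sharp critical depth, which is only logarithmic in the inverse size of the slack. Beyond it, global minimizers read the labels from the slack through about $2\log(\Lambda/\kappa)$ layers and essentially disconnect the input.

These results concern minimizers and stationary points of the objective. They do not say which point a particular algorithm reaches. It remains open whether the range of Theorem 3 is optimal, and whether Theorem 4 has an analogue for more than two classes.

## Appendix A. Proofs of Lemmas 1 and 2

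**Existence.** Along a minimizing sequence, $W$, $\zeta$, and $u$ are bounded. We make the biases bounded, starting from the first layer, without changing $W$ or $\mathcal F$.

Suppose that $a_{l-1}$ is bounded and $l<L$. The entries of $W_la_{l-1}+\zeta_l$ are then bounded in absolute value by some $\beta$. Raising a bias from below $-\beta$ to $-\beta$ does not change $a_l$. Lowering a bias from above $\beta$ to $\beta$ shifts one row of $a_l$ by a constant, which we compensate in $b_{l+1}$.

Finally, we subtract from $b_L$ the mean of its entries. Since the loss is bounded and every class occurs, the differences between these entries are bounded. A subsequence now converges to a minimizer.

**Stationarity.** We use Clarke's multiplier rule [14, Theorem 6.1.1]. At a local minimizer of a locally Lipschitz function $\mathcal F$, subject to locally Lipschitz equations $G=0$ and membership in a closed set $X$, there are multipliers $(\nu,s)\ne0$ with $\nu\ge0$ and $0\in\partial(\nu\mathcal F+\langle s,G\rangle)+N_X$.

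Treat $W,b,z,a,\zeta,u$ as variables, and let $X$ be the box constraint on $u$. Attach $\Delta_l$ to the equation $W_la_{l-1}+b_l\mathbf 1^\top+\zeta_l-z_l=0$, and $\Gamma_l$ to $h(z_l)+u_l-a_l=0$. The nonsmooth part of the Lagrangian is separable in the entries of $z$. Hence the rule gives (7), with the derivatives of $\mathcal F$ multiplied by $\nu$. If $\nu=0$, then $\Delta_L=0$, and all multipliers vanish by backward induction. We may therefore take $\nu=1$. ∎

**Proof of Lemma 2.** Fix a neuron $j$ of layer $l$, and suppress these two indices. Since $\theta z=h(z)$, (7) gives
$$\lambda\|\mathrm{col}_jW_{l+1}\|^2=-\sum_i\Gamma_ia_i=-\sum_i\Delta_iz_i+\epsilon\sum_i|\Gamma_i| .$$
Substituting $z_l=W_la_{l-1}+b_l\mathbf 1^\top+\zeta_l$ and using the first line of (7), we obtain
$$-\sum_i\Delta_iz_i=\lambda\|\mathrm{row}_jW_l\|^2+\rho\|\mathrm{row}_j\zeta_l\|^2 .$$
This proves (8). The same substitution in layer $L$ proves (10).

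Backward induction in (7) gives $\|\Delta_{l,i}\|\le P_{l+1}\|\delta_i\|$, and so $\|\zeta_{l,i}\|\le\mu P_{l+1}/\rho$. Let $o$ be the center of the smallest ball containing the $a_{l-1,i}$. The identity $\lambda W_l=-\sum_i\Delta_{l,i}(a_{l-1,i}-o)^\top$ gives the first inequality in (9). Measuring the distance from $a_{l,i}$ to $h(W_lo+b_l)$ gives the second.

Let $p_{ik}$ be the softmax probabilities and $q_i=1-p_{iy_i}$. Then $\|\delta_i\|\le\sqrt2\,q_i/N$, and
$$-\langle\delta_i,z_{L,i}\rangle=\frac1N\sum_{k\ne y_i}p_{ik}\big((z_{L,i})_{y_i}-(z_{L,i})_k\big)\ge\frac{Mq_i}N .$$
Summing over $i$ proves the last claim. ∎

## Appendix B. Proof of Lemma 3

Every $P_l$ is at most
$$P_{\max}=\prod_l\max(1,t_l)=\exp\big(S/(2e)-E\big).$$
Let $p$ layers have $t_l<1/2$, and let $m$ layers have $t_l\in[1/2,3/2]$. By monotonicity,
$$P_l\le2^{l-p-1}P_{\max}\quad(l\le p),\qquad P_l\le(2/3)^{l-p-m-1}P_{\max}\quad(l>p+m).$$
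Therefore $\sum_{l=2}^{L+1}P_l\le(m+4)P_{\max}$.

Since $3/2<\sqrt e$, the function $\chi$ has a positive minimum on $[1/2,3/2]$, so $m\le CE$. Also $Z^2\le2eE$. It follows that $(1+Z)(m+4)\le Ce^{E/2}$, and (4) gives the result. ∎

## Appendix C. Proof of Lemma 4

**Upper bound.** We show that
$$\frac2\lambda\min\mathcal F\le\min(A,B)+C.\tag{11}$$
Unspecified weights, biases, and slacks are zero, and $\mathbf e_1$ is the first coordinate vector.

Both constructions arrange that $a_{L-1,i}=sy_i\mathbf e_1$ with $s\ge\Lambda/(2K)$. Let row $k$ of $W_L$ be $4Kk\,\mathbf e_1^\top$, with bias $-2Ksk^2$. Then
$$(z_{L,i})_k=2Ks\big(y_i^2-(y_i-k)^2\big).$$
This gives $M\ge\Lambda$, $R\le K\lambda$, and $t_L\le C$.

*Using the input.* Project the inputs onto a line on which they remain distinct. Piecewise linear interpolation with at most $N$ neurons gives $a_{2,i}=y_i\mathbf e_1$ with $t_1,t_2\le C$. For $3\le l\le L-1$, take $W_l=\Lambda^{1/(L-3)}\mathbf e_1\mathbf e_1^\top$. Since $\log\Lambda\le\sqrt L$,
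$$S\le(L-3)\Lambda^{2/(L-3)}+C\le A+C .$$

*Using the slack.* Let $\kappa>0$ and $m=\lceil2D\rceil$. If $L<m+2$, then $\log\Lambda\le D$ gives $A\le4D+3\le B+3$, and (11) already holds. Otherwise, put $l=L-1-m\ge1$.

- If $\epsilon\sqrt n\ge\kappa/2$, take $u_{l,i}=(\epsilon y_i/K)\mathbf 1$.
- If not, then $\sqrt{\lambda/\rho}\ge\kappa/2$. Take $\zeta_{l,i}=\kappa y_i\mathbf e_1/(2K)$, so that $Z^2\le N$.

In both cases $a_{l,i}=s_0y_iv$, where $v$ is a unit vector and $s_0\ge\kappa/(2K)$. Take $W_{l+1}=\sqrt e\,\mathbf e_1v^\top$, and $W_j=\sqrt e\,\mathbf e_1\mathbf e_1^\top$ for $l+2\le j\le L-1$. These $m$ layers amplify the signal by $e^{m/2}\ge\Lambda/\kappa$, and $S\le em+C\le B+C$. This proves (11).

**Lower bound.** At a global minimizer, (11) gives $R\le\lambda L\le1/(6N)$. Hence $M\ge1$ by (6). By (3), (5), and Lemmas 1–3,
$$M\le C\big(e^{(S-L)/2}+\kappa e^{S/(2e)}\big).$$
One of the two terms in parentheses is at least $cM$. Therefore
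$$S\ge\min(A,B)-2e\log\max(1,\Lambda/M)-C.\tag{12}$$
Combining this with (11), we get
$$R\le C\lambda\big(1+\log\max(1,\Lambda/M)\big).\tag{13}$$
As $M\ge1$, (6) and (13) give $M\ge\Lambda-\log(C\log\Lambda)$. This is at least $\Lambda/2$, because $\Lambda\ge\log L_0$ is large. Substituting $M\ge\Lambda/2$ back into (12) and (13) yields $S\ge\min(A,B)-C$ and $R\le C\lambda$. A final use of (6) gives $M\ge\Lambda-C$. ∎

## Appendix D. Proofs of Theorems 1 and 2

We use the identities $\kappa e^{B/(2e)}=\Lambda$ and $A-B=L-L_*$. The constants $C$ below do not depend on $C_0$.

**Proof of Theorem 1(a).** Lemma 4 gives $S\le B-C_0+C$. Lemma 3 then gives $g\le C\Lambda e^{-C_0/(2e)}$. By (5), $M_f\ge\Lambda-C-\sqrt2g$, which is at least $\Lambda/2$ for large $C_0$ and $L_0$. The bound on the loss follows as in (6). ∎

From now on, $L\ge L_*+C_0$, so that $|S-B|\le C$.

**Proof of Theorem 2(i).** By (3),
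$$P_1,\ P_3\le Ce^{(B-L)/2}\le C\Lambda e^{-C_0/2}.\tag{14}$$
For large $C_0$, this gives $\sqrt2rP_1\le\Lambda/4$. Since $M\ge\Lambda/2$, (5) forces $g\ge\Lambda/(4\sqrt2)$. On the other hand, Lemma 3 gives $g\le C\Lambda e^{-E/2}$. Thus $E\le C$, and consequently
$$Z\le C,\qquad t_L\le C,\qquad\sum_{l\le L-k}t_l^2\le C.\tag{15}$$

On a bounded subinterval of $[1,\infty)$, we have $\chi(t)\ge c(t^2-e)^2$. Hence $\sum_{l>L-k}(t_l^2-e)^2\le C$. By (15) and the Cauchy–Schwarz inequality, $|ek-B|\le C(1+\sqrt k)$. Since $k\le S\le CD$, the estimate for $k$ follows. ∎

**Proof of Theorem 2(ii) and Theorem 1(b).** Lemma 2, (15), and $M\ge\Lambda/2$ give $\mu\le C\lambda/\Lambda$. Also $P_l\le e^{S/(2e)}\le C\Lambda/\kappa$. Therefore
$$Q_l:=4\mu\kappa P_l/\lambda\le C\qquad(1\le l\le L+1).$$
By (14), we may enlarge $C_0$ so that $\mu rP_3/\lambda\le1/4$.

Consider $l\ge2$ with $t_l\le1/2$. All earlier layers also have norm at most $1/2$. Iterating the second inequality in (9) gives
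$$r_{l-1}\le r\,t_1\cdots t_{l-1}+2\epsilon\sqrt n+2\mu P_l/\rho.\tag{16}$$
Monotonicity gives $t_1\cdots t_{l-1}P_{l+1}\le P_2\le t_lP_3$. We insert (16) into the first inequality in (9) and use $1/\rho\le\kappa^2/\lambda$ to obtain
$$t_l\le\frac{t_l}4+\frac{\epsilon\sqrt n}{2\kappa}Q_{l+1}+\frac18Q_{l+1}^2t_l .$$
Thus, whenever $l\ge2$, $t_l\le1/2$, and $Q_{l+1}\le1$,
$$t_l\le\frac{\epsilon\sqrt n}\kappa Q_{l+1}\le Q_{l+1},\qquad Q_l=t_lQ_{l+1}\le Q_{l+1}^2 .\tag{17}$$

By (15), at most $C$ of the layers $l\le L-k$ have $t_l>1/2$. Below these layers, each step toward the input at least halves $Q_l$. Moreover, $2eD\le A\le L+2\sqrt L$, so part (i) gives $L-k\ge(1-1/e)L-C\sqrt L$. For large $L_0$, there is therefore an index
$$l_1\ge L-k-C\ge3L/5$$
with $t_{l_1}\le1/2$ and $Q_{l_1+1}\le1/e$.

Downward induction with (17) yields
$$t_l\le\exp(-2^{l_1-l})\qquad(2\le l\le l_1).\tag{18}$$
If $\epsilon=0$, then (17) gives $t_l=0$ for these $l$. The layer $l=1$ is covered by $t_1\le t_2$, after increasing $C$. Finally,
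$$\operatorname{Lip}(f)\le t_2^2P_3\le Ce^{\sqrt L}\exp(-2^{l_1-1})\le\exp(-2^{L/2}).\qquad∎$$

**Proof of Theorem 2(iii).** Here $\zeta=0$ and $\kappa=\epsilon\sqrt n\ge e^{-D}\ge e^{-L}$. By (18), $rt_1\le\kappa$. Fix $l\ge2$ with $t_l\le1/2$. Since $k\ge1$, we have $l<L$. By (16) and (9), $r_{l-1},r_l\le3\kappa$.

For $0<\alpha\le1$, we construct another feasible point. Set the weights and biases below layer $l$ to zero. Choose disjoint sets $J_1,\dots,J_N$ of $\lfloor n/N\rfloor$ neurons each, and let $u_{l-1,i}$ be $\epsilon$ times the indicator of $J_i$. The new activations $a'_{l-1,i}$ are orthogonal, with squared norms at least $\kappa^2/(2N)$.

In terms of the original point, define
$$\xi_i=h(z_{l,i})-h(z_{l,1})+\alpha(a_{l,i}-a_{l,1}).$$
Then $\|\xi_i\|\le6\kappa(t_l+\alpha)$. The matrix
$$W_l'=\sum_i\frac{\xi_i\,(a'_{l-1,i})^\top}{\|a'_{l-1,i}\|^2}$$
maps $a'_{l-1,i}$ to $\xi_i$, and $\|W'_l\|^2\le72N^2(t_l+\alpha)^2$.

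Choose $b'_l$ so large that $z'_l\ge0$, and keep $u_l$ unchanged. Then $a'_{l,i}$ equals $(1+\alpha)a_{l,i}$ plus a vector independent of $i$. Dividing $W_{l+1}$ by $1+\alpha$ and adjusting $b_{l+1}$ restores $z_{l+1}$, and hence the loss.

Since $1-(1+\alpha)^{-2}\ge3\alpha/4$, global optimality implies
$$\tfrac34\alpha\,t_{l+1}^2\le72N^2(t_l+\alpha)^2 .$$
Take $\alpha=t_l$, or let $\alpha\to0$ if $t_l=0$. With $C_1=384N^2$, we obtain
$$t_l/C_1\ge(t_{l+1}/C_1)^2 .$$
Let $p\le L-k+1$ be the first index with $t_p>1/2$. Iteration gives $t_l\ge(2C_1)^{-2^{p-l}}$ for $2\le l<p$, while $t_l>1/2$ for $l\ge p$. This proves the claim. ∎

## Appendix E. Proof of Theorem 3

Let $V_0$ be the optimal value of Problem 1. By (11), $V_0\le\lambda(A+C)/2$. When $P_1>0$, put
$$\bar t=P_1^{1/L},\qquad s_l=\log(t_l/\bar t),\qquad I=\sum_l|s_l| .$$
Consider the closed set of weights defined by
$$P_1\ge\Lambda/(4r),\qquad I\le1.\tag{19}$$
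A minimizer of Problem 1 has $I=0$ by (8), and $P_1\ge\Lambda/(2\sqrt2r)$ by Lemma 4 and (5). It therefore satisfies (19). By Lemma 1, Problem 3 restricted to (19) has a minimizer, and its value is at most $V_0$. It suffices to show that this point has $M_f\ge\Lambda/2$ and satisfies both inequalities in (19) strictly.

By (3), the point satisfies
$$2R/\lambda+Z^2+L+2\log P_1\le A+C .$$
Together with (19), this gives $R\le C\lambda$, $Z\le C$, and $P_1\le C\Lambda$. For large $L_0$ we have $\bar t\ge1$, so $I\le1$ gives $P_l\le eP_1$ for all $l$. Hence (4) yields
$$g\le C\kappa\Lambda L,$$
which is at most $1$ when $c$ is small. By (5) and (6), $M_f\ge\Lambda-C\ge\Lambda/2$. Then (5) gives $P_1>\Lambda/(4r)$.

Next, remove all slack. Each difference of logits changes by at most $\sqrt2g$. Since $\log(1+ax)\le a\log(1+x)$ for $a\ge1$ and $x\ge0$, the new loss is at most $e^{\sqrt2g}R\le R+C\lambda g$.

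Now rescale every weight matrix to norm $\bar t$, and rescale the biases accordingly. By homogeneity, $f$ is unchanged. Since $\sum_ls_l=0$ and $|s_l|\le1$, the sum of the squared norms decreases by
$$\bar t^{\,2}\sum_l(e^{2s_l}-1-2s_l)\ge\sum_ls_l^2\ge I^2/L .$$
The resulting point is feasible for Problem 1, so
$$V_0\le V_0+C\lambda\kappa\Lambda L-\frac{\lambda I^2}{2L}.$$
Thus $I^2\le C\kappa\Lambda L^2<1$ when $c$ is small. ∎

## Appendix F. Proof of Theorem 4

Let $v_j$ be column $j$ of $W_L$. We first show that $v_j\ne0$ at a local minimizer. If $v_j=0$, we can move $(a_{L-1})_{j1}$ slightly within its allowed interval without changing $z_L$ or $\mathcal F$. The new point is also a local minimizer. By (7), both points satisfy $\sum_i\delta_i(a_{L-1})_{ji}=0$. This is impossible because $\delta_1\ne0$.

Now consider any stationary point with all $v_j\ne0$. Let $q_i$ be the probability that $z_{L,i}$ assigns to the wrong class, and let $\bar q$ be the mean of the $q_i$. Then $\delta_i=\pm(q_i/N)(1,-1)^\top$ and $\mu=\sqrt2\,\bar q$.

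By (7), every $v_j$ is parallel to $(1,-1)^\top$, so $\sum_i|(\Gamma_{L-1})_{ji}|=\mu\|v_j\|$. Hence (8) gives $\lambda\|v_j\|\ge\epsilon\mu$ for every $j$, and so
$$\sigma\mu\le\lambda t_L.\tag{20}$$
By (10) and Jensen's inequality,
$$\lambda t_L^2\le\frac1N\sum_iq_i\log\frac{1-q_i}{q_i}\le\bar q\log\frac1{\bar q}.\tag{21}$$

Put $H=\log(2\sigma^2/\lambda)>1$. Inequalities (20) and (21) imply $e^H\bar q\le\log(1/\bar q)$. This forces $\bar q\le He^{-H}\le1/e$. Since $q\log(1/q)$ increases on $(0,1/e]$, (21) gives $\lambda t_L^2\le H^2e^{-H}=\lambda\eta^2$. Consequently,
$$t_l\le\eta\le\tfrac14\quad\text{for all }l,\qquad \mu\le\lambda\eta/\sigma .$$

It follows that $\mu P_{l+1}/\rho\le\sigma/4$, so (9) gives $r_l\le r_{l-1}/4+5\sigma/4$. As $r_0\le\sigma$, we have $r_l\le2\sigma$ for all $l<L$. The first inequality in (9) now yields
$$t_l\le2\eta P_{l+1},\qquad\text{and hence}\qquad 2\eta P_l\le(2\eta P_{l+1})^2 .$$
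Starting from $P_{L+1}=1$, we obtain $t_l\le2\eta P_{l+1}\le(2\eta)^{2^{L-l}}$ and $P_1\le(2\eta)^{2^L-1}$. ∎

## References

[1] Z. Ebrahimi, G. Batista, M. Deghat. AA-DLADMM: An accelerated ADMM-based framework for training deep neural networks. arXiv:2401.03619, 2024.

[2] J. Wang, F. Yu, X. Chen, L. Zhao. Global convergence of the alternating minimization algorithm for deep neural network problems. arXiv:1811.04187.

[3] J. Wang, H. Li, L. Zhao. Accelerated gradient-free neural network training by multi-convex alternating optimization. *Neurocomputing*, 2022.

[4] M. Á. Carreira-Perpiñán, W. Wang. Distributed optimization of deeply nested systems. AISTATS, 2014.

[5] G. Taylor, R. Burmeister, Z. Xu, B. Singh, A. Patel, T. Goldstein. Training neural networks without gradients: A scalable ADMM approach. ICML, 2016.

[6] J. Zeng, T. T.-K. Lau, S. Lin, Y. Yao. Global convergence of block coordinate descent in deep learning. ICML, 2019.

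[7] Y. Liu, Y. Gu, M. K. Ng. Deep learning optimization using self-adaptive weighted auxiliary variables. arXiv:2504.21501, 2025.

[8] F. Innocenti, E. M. Achour, R. Singh, C. L. Buckley. Only strict saddles in the energy landscape of predictive coding networks? NeurIPS, 2024.

[9] C. Lage, H. S. Wong, M. Ehrhardt. Taming nonconvexity with epigraph lifting. arXiv:2610.16429, 2026.

[10] N. Timor, G. Vardi, O. Shamir. Implicit regularization towards rank minimization in ReLU networks. ALT, 2023.

[11] A. Jacot. Implicit bias of large depth networks: A notion of rank for nonlinear functions. ICLR, 2023.

[12] S. S. Du, W. Hu, J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.

[13] L. Ziyin, B. Li, X. Meng. Exact solutions of a deep linear network. NeurIPS, 2022.

[14] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.
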